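# What a Second Rollout Buys: Shared Prefixes versus Critics in Multi-turn RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

An RLHF method must remove the value of the current state from its learning signal. It can fit a critic, compare two rollouts of one prompt, or, like REFUEL, compare two rollouts that branch from a shared prefix. We show that these choices determine whether polynomial-sample learning is possible. Our setting assumes *coverability*: some distribution covers the policy class, but the learner is not given it.

Two rollouts per prefix suffice whenever the model class contains the optimal $Q$-function up to an arbitrary function of the state. With a stochastic user, every learner that restarts only from the prompt needs $\exp(\Omega(\sqrt H))$ episodes over $H$ turns in the worst case, even under exact policy completeness and with a realizable critic. With a deterministic user, either a critic or a second rollout of the prompt suffices, but a learner with neither needs $\exp(\Omega(H^{1/5}))$ episodes. Both lower bounds are information-theoretic and use two responses per turn.

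## 1 Introduction

Gao et al. (2025) introduced REFUEL, which branches a conversation at a random turn and regresses on the difference of the two final rewards. They argue that this design has two benefits. It needs to model $Q$-values only up to an arbitrary function of the state, so no critic is required. It also handles a stochastic user, for whom single-turn methods such as DPO (Rafailov et al., 2023) were not designed.

Their guarantee does not show that the branching is needed. It assumes that the training distribution covers the comparator. Given such a distribution and policy completeness, PSDP (Bagnell et al., 2003) learns from unpaired rollouts. One might conclude that the second rollout only reduces variance.

That conclusion fails once the learner must find the covering distribution itself. Under coverability (Xie et al., 2023), we obtain the following worst-case sample complexities.

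| Available to the learner | Deterministic user | Stochastic user |
|---|---|---|
| One rollout per prompt, no critic | $\exp(\Omega(H^{1/5}))$ | $\exp(\Omega(\sqrt H))$ |
| One rollout per prompt, realizable critic | polynomial | $\exp(\Omega(\sqrt H))$ |
| Two or more rollouts per prompt, no critic | polynomial | $\exp(\Omega(\sqrt H))$ |
| Two rollouts per prefix, no critic | polynomial | polynomial |

We make three contributions.

**1. Two rollouts from a shared prefix suffice for exploration.** Theorem 1 needs no critic, completeness or initial coverage. The closest result, by Mhammedi et al. (2024), assumes that $Q^*$ itself is realizable and draws many samples at each visited state.

**2. With a stochastic user, neither a critic nor rollouts of the same prompt can replace the shared prefix.** Theorem 2 shows in particular that coverability and $Q^*$-realizability do not suffice for online RL, a question raised by Xie et al. (2023). It holds even when every policy in the class has a realizable $Q$-function.

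**3. With a deterministic user, the state value must be either modeled or cancelled.** Theorem 3 separates one rollout per prompt from two. Without a second rollout, an unmodeled state value has a superpolynomial cost.

## 2 Preliminaries

A conversation is a layered MDP with $H$ turns and a response set $\mathcal Y$ of size $Y$. The prompt $s_1$ is random. After response $y_h$, the user produces $s_{h+1}\sim P(\cdot\mid s_h,y_h)$. The only reward is $r(s_{H+1})\in[0,1]$. The user is *deterministic* if every $P(\cdot\mid s,y)$ is a point mass. In both cases $P$ and $r$ are unknown.

A state is a Markov summary of the transcript. In our hard instances it is the user's latest message. We write $d_h^\pi$ for the law of $s_h$, and use $Q^\pi,Q^*,V^*,J(\pi),J^*$ as usual. Conditions on states are imposed only at reachable states.

**Rollouts and pairs.** A *single rollout* is an episode from a fresh prompt. A *prompt pair* is two episodes from one fresh prompt. A *prefix pair* rolls in to some $s_h$ and continues twice, independently, from there.

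**The model class.** The learner knows a finite class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of functions $f_h(s,y)\in[0,1]$. Define the gap
$$\Delta^f_h(s,y)=\max_{y'}f_h(s,y')-f_h(s,y).$$
Let $\pi_f$ choose uniformly among responses of zero gap, and let $\Pi=\{\pi_f:f\in\mathcal F\}$.

**Assumption 1 (Relative realizability).** Some $f^*\in\mathcal F$ satisfies $\Delta^{f^*}_h(s,y)=V_h^*(s)-Q_h^*(s,y)$ for all $h,s,y$.

Equivalently, $f^*$ equals $Q^*$ up to a function of the state. We say that the learner has a *realizable critic* if $Q^*\in\mathcal F$.

**Definition 1 (Coverability).** A set of policies is *$C$-coverable* if there are distributions $\mu_h$ with $d_h^\pi\le C\mu_h$ for every $h$ and every policy $\pi$ in the set. It is *$C$-coverable in $L^2$* if instead $\mathbb E_{\mu_h}(d_h^\pi/\mu_h)^2\le C$.

The first notion is that of Xie et al. (2023), and it implies the second (see Liu et al., 2023, for $L^p$ variants). The learner does not know $\mu_h$. Our upper bounds use the weaker notion, and our lower bounds satisfy the stronger one.

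## 3 Exploring with Two Rollouts per Prefix

For a trajectory and a candidate $f$, define the *corrected return*
$$Z_h^f=r(s_{H+1})+\sum_{h'\ge h}\Delta^f_{h'}(s_{h'},y_{h'}).$$
It adds back everything that $f$ says was lost. This construction comes from the literature on dynamic treatment regimes (Murphy, 2003; Robins, 2004).

At a prefix $s_h$, draw a uniform response $y$ and a fair sign $\sigma$. If $\sigma=+1$, draw $y'$ independently and uniformly. If $\sigma=-1$, set $y'=y$. Finish both branches with the uniform policy, obtaining corrected returns $Z_h^f$ and $Z_h'^f$, and form the loss
$$\ell_h(f)=Y\sigma\,\big(Z_h^f-Z_h'^f\big)^2. \tag{1}$$

**Algorithm 1.** The inputs are $T$, $m$ and $\zeta$.

1. From $m$ uniform rollouts, estimate $I(f)=\mathbb E_{\rm unif}Z_1^f$ for every $f$. Set $\mathcal V=\mathcal F$.
2. For $t=1,\dots,T$:
   - Let $f_t$ maximize the estimate of $I$ over $\mathcal V$.
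   - For each $h$, collect $m$ prefix pairs at $s_h\sim d_h^{\pi_{f_t}}$.
   - Remove from $\mathcal V$ every $f$ whose average loss exceeds $\zeta$ at some $h$.
3. Return the policy $\hat\pi$ that draws $t$ uniformly at the start of an episode and follows $\pi_{f_t}$.

### 3.1 Intuition

If $f$ is correct, its corrected return has conditional mean $V^*(s_h)$ after every response. A candidate can therefore be rejected if that mean depends on the response.

A squared difference of corrected returns detects this dependence. It also contains noise from later turns, and the amount of noise varies with $f$. Pairs with identical responses measure that noise, and the sign $\sigma$ subtracts it. This is a form of double sampling (Baird, 1995). The index $I(f)$ is the candidate's prediction of $J^*$, which permits optimism without a value function.

### 3.2 Performance guarantee

**Theorem 1.** Suppose Assumption 1 holds and $\Pi$ is $C$-coverable in $L^2$. Then $\mathrm{poly}(C,H,Y,1/\epsilon)\ln(2|\mathcal F|/\delta)$ samples suffice to obtain $J(\hat\pi)\ge J^*-\epsilon$ with probability $1-\delta$, in each of the following cases:

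- (a) the samples are prefix pairs;
- (b) the user is deterministic and the samples are prompt pairs;
- (c) the user is deterministic, the critic is realizable, and the samples are single rollouts.

The proof is in Appendix A. Case (c) rests on the familiar fact that Bellman errors are observable under deterministic transitions. We include it to complete the table.

## 4 Lower Bounds without the Second Rollout

Both constructions contain exponentially many *advisers*, each of which suggests a response at every turn. One adviser is honest, and following it improves the reward. The others are decoys. A decoy behaves like the honest adviser until it has been followed for $k$ consecutive turns, so an episode can test only an exponentially small fraction of them.

The difficulty is to keep such an environment coverable. Following an adviser must not lead to states that are otherwise exponentially rare. We give each decoy a hidden timer that ends its current offer within $k$ turns. The state records the time remaining but not the time elapsed. An offer kept alive for many turns then occupies the same state as a new offer with a short timer.

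### 4.1 A stochastic user requires a shared prefix

**Theorem 2.** For all large $H$, there are a class $\mathcal F$ with $\ln|\mathcal F|=O(H^2)$ and a family of environments, with $Y=2$ and a single fixed prompt, such that in every environment:

1. $Q^\pi\in\mathcal F$ for every $\pi\in\Pi$, and $Q^*\in\mathcal F$;
2. $\Pi$ is $O(H^{3/2})$-coverable;
3. the set of *all* policies is $\mathrm{poly}(H)$-coverable in $L^2$.

Every learner that runs at most $\exp(\lfloor\sqrt H\rfloor/20)$ episodes from the prompt has $J^*-\mathbb EJ(\hat\pi)\ge1/50$ in some environment of the family.

Property 1 gives both a realizable critic and exact policy completeness: $\Pi$ is closed under greedy improvement. Since the prompt is fixed, the bound covers groups of any size drawn from one prompt. Theorem 1(a) solves the same instances with polynomially many samples.

### 4.2 A deterministic user requires a critic or a pair

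**Theorem 3.** For all large $H$, there are a class $\mathcal F$ with $\ln|\mathcal F|=O(H^{6/5})$ and a family of environments, with $Y=2$ and a deterministic user, in each of which Assumption 1 holds and $\Pi$ is $O(H^4)$-coverable. Every learner that uses at most $\exp(\lfloor(H/4608)^{1/5}\rfloor/20)$ single rollouts has $J^*-\mathbb EJ(\hat\pi)\ge1/50$ in some environment of the family.

Theorem 3 does not follow by moving the user's coins in Theorem 2 into the prompt. The optimal policy would then foresee those coins, which would break Assumption 1. With a deterministic user, the reward plus the sum of the true gaps equals $V^*(s_1)$ on every path, so value cannot disappear when an offer expires.

Our honest adviser therefore keeps an exact account of the value it still owes, while a decoy discards expired offers. A splitting argument in the style of Nummelin (1978) hides the discarded amount in the randomness of $V^*(s_1)$. A critic predicts that randomness, and a second rollout cancels it.

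Appendix B gives the common framework, and Appendices C and D prove the two theorems.

## 5 Related Work

**Pairs and critics in RLHF.** REBEL (Gao et al., 2024) and REFUEL cancel the state value with a pair. Richemond et al. (2024) fit it from single trajectories. Xie et al. (2024) analyze exploration with pairs under deterministic transitions. Foster et al. (2025) use resets when the optimal regularized policy is log-linear. Huang et al. (2026) analyze single-turn methods under coverage by the base model. To our knowledge, no earlier result separates one rollout from two as Theorem 3 does.

**Coverability and resets.** Online guarantees under coverability have used Bellman completeness (Xie et al., 2023) or realizable density ratios (Amortila et al., 2024). Mhammedi et al. (2024) need only $Q^*$-realizability when resets are available. Algorithm 1 follows their optimistic elimination scheme, which goes back to Jiang et al. (2017). Resets are also known to help for linear $Q^*$ with a suboptimality gap (Wang et al., 2021; Li et al., 2021), a separation that assumes neither coverability nor completeness.

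**Lower bounds.** Hiding latent structure behind random state names is a standard device, used for offline RL by Foster et al. (2022) and Jia et al. (2024). Krishnamurthy et al. (2025) and Li (2026) prove lower bounds for learners that are given only a policy class. Our learner also has a realizable model of the gaps, and in Theorem 2 of the values.

## 6 Conclusion and Limitations

Under coverability, a second rollout replaces a critic when the user is deterministic. When the user is stochastic, branching from a shared prefix solves problems that a realizable critic cannot.

Algorithm 1 enumerates $\mathcal F$, so its guarantee is statistical. We do not claim that the exponents $1/2$ and $1/5$ are optimal. Our sup-norm coverability bounds concern the product class $\Pi$. For all policies we prove only the $L^2$ bound of Theorem 2, and we do not settle the all-policy sup-norm version.

## A Proof of Theorem 1

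Let $B^2=Y(H+1)^2$. In each case we construct an index $I(f)$ and residuals $e_h^f(s)\in[0,B]$ with three properties:

- (i) $I(f^*)=J^*$ and $e^{f^*}_h\equiv0$.
- (ii) $I(f)-J(\pi_f)\le\sum_h\mathbb E_{\pi_f}e_h^f(s_h)$.
- (iii) One sample with rollin $\pi$ gives unbiased estimates of $\mathbb E_\pi e_h^f(s_h)^2$ for all $f$ at once, with absolute value at most $B^2$. The same holds for $I(f)$.

**Case (a).** Let $q_h^f(s,y)=\mathbb E[Z_h^f\mid s,y]$ under uniform continuation. Let $\bar q^f_h(s)$ be its average over $y$, and set
$$e_h^f(s)^2=\sum_y\big(q_h^f(s,y)-\bar q_h^f(s)\big)^2 .$$

Backward induction gives $q_h^{f^*}(s,y)=V_h^*(s)-Q_h^*(s,y)+\mathbb E[V^*_{h+1}\mid s,y]=V_h^*(s)$, which proves (i).

The function $q^f$ is the $Q$-function of the uniform policy for running reward $\Delta^f$ and terminal reward $r$. The policy $\pi_f$ collects no running reward. The performance difference lemma therefore gives
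$$J(\pi_f)-I(f)=\sum_h\mathbb E_{\pi_f}\big[q_h^f(s_h,y_h)-\bar q_h^f(s_h)\big],$$
which proves (ii).

For (iii), the law of total variance gives
$$\mathbb E[\ell_h(f)\mid s]=Y\big(\operatorname{Var}(Z_h^f\mid s)-\mathbb E_y\operatorname{Var}(Z_h^f\mid s,y)\big)=e_h^f(s)^2 .$$

**Case (b).** Replaying the first $h-1$ responses from the same prompt reproduces $s_h$. A prompt pair thus simulates a prefix pair.

**Case (c).** Take $f^*=Q^*$. Put $V_h^f=\max_yf_h(\cdot,y)$ and $V_{H+1}^f=r$, and let $s^y$ be the successor of $(s,y)$. Use
$$I(f)=\mathbb EV_1^f(s_1),\qquad e_h^f(s)^2=\sum_y\big(f_h(s,y)-V^f_{h+1}(s^y)\big)^2 .$$
Property (i) is the Bellman equation, and (ii) follows by telescoping. For (iii), play a uniform $y$ and use $Y$ times the corresponding summand as the loss.

**The common argument.** Set
$$T=\Big\lceil\frac{16H^2B^2C}{\epsilon^2}\Big\rceil,\qquad\zeta=\frac{\epsilon^2}{32H^2T},\qquad m=\Big\lceil\frac{2B^4}{\zeta^2}\ln\frac{2|\mathcal F|(HT+1)}\delta\Big\rceil .$$
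By Hoeffding's inequality, all estimates are $\zeta$-accurate with probability $1-\delta$. On this event $f^*$ is never removed, so $I(f_t)\ge J^*-2\zeta$.

Fix $h$. Write $e_t=e_h^{f_t}$, $w_t=d_h^{\pi_{f_t}}/\mu_h$ and $\bar w_t=\max_{s\le t}w_s$, with $\bar w_0=0$. Since $f_t$ survived the earlier rounds,
$$\mathbb E_{\mu_h}[\bar w_{t-1}e_t^2]\le\sum_{s<t}\mathbb E_{\mu_h}[w_se_t^2]\le2T\zeta .$$
Split $w_t=\min(w_t,\bar w_{t-1})+(\bar w_t-\bar w_{t-1})$, and apply Cauchy–Schwarz to the first term. Using $\bar w_T^2\le\sum_tw_t^2$, we obtain
$$\sum_t\mathbb E_{\mu_h}[w_te_t]\le T\sqrt{2T\zeta}+B\,\mathbb E_{\mu_h}\bar w_T\le T\sqrt{2T\zeta}+B\sqrt{TC}.$$
By (ii), $J^*-J(\hat\pi)\le2\zeta+H\sqrt{2T\zeta}+HB\sqrt{C/T}\le\epsilon$. ∎

## B A Common Framework for the Lower Bounds

Throughout, $\mathcal Y=\{0,1\}$, $k$ is large, $k\le H\le k^6$, and $\gamma\le1/(2H)$. Inequalities between measures hold on every measurable set.

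**Advisers.** There are $N=2^k$ advisers. Each has an internal state and a public label, which includes a bit $b_i$ saying whether it is *on*. At each turn adviser $i$ displays a fresh uniform suggestion $u_i$. Its transition depends on the response only through the agreement bit $a_i=\mathbf 1\{y=u_i\}$. Different advisers use independent coins. Adviser $i^*$ is honest and the others are decoys.

A *fresh timer* is $\min(G,k)$, where $G\in\{1,2,\dots\}$ is geometric with parameter $\gamma$. Each value in $[k]$ has probability at least $\gamma/2$.

**Observed states.** Each episode draws a nonce $n$ uniformly from $[N]$. Encode the full latent state as a point of $\mathbb R/\mathbb Z$ by a Borel injection. At turn $h$ the learner observes the labels, the suggestions, the nonce, and this code plus a key $\kappa_{h,n}\in\mathbb R/\mathbb Z$.

An environment is specified by $(i^*,\kappa)$. For fixed keys, the observation is an injective function of the latent state and the nonce. The environment is therefore a fully observed MDP, and the encoding preserves determinism and coverability.

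**The null experiment.** Here all advisers are decoys and the encrypted codes are independent and uniform. The reward is independent of everything else and has mean $r_0$. The *record* of an episode consists of its labels, suggestions, responses and reward. Adviser $i$ has a *run* if $a_i=1$ on $k$ consecutive turns.

**Lemma 1.** Suppose that, for every $i$ and every rule for choosing responses from the record so far, an episode with $i^*=i$ can be coupled to a null episode as follows. Outside an event of probability $e^{-k/13}$, the records agree unless $i$ has a run in the null episode. Then every learner using at most $e^{k/20}$ single rollouts has $\mathbb EJ(\hat\pi)\le r_0+o(1)$ in some environment.

*Proof.* Draw $i^*$ and all keys independently and uniformly. Append one episode in which $\hat\pi$ is executed, making $L\le e^{k/20}+1$ episodes. The nonces are distinct except with probability $L^2/N$. When they are distinct, each key is used at most once, so the encrypted codes are uniform and independent of everything else.

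Fix a window of $k$ turns in a null episode. Let $n_w$ count the advisers whose suggestions in the window spell $w\in\{0,1\}^k$. Whatever the learner does, at most $\max_wn_w$ advisers agree throughout the window. Moreover,
$$\mathbb E\max_wn_w\le\Big(\mathbb E\sum_wn_w^2\Big)^{1/2}\le\sqrt{2N}.$$
The null experiment does not depend on $i^*$, so $i^*$ has a run in a given null episode with probability at most $H\sqrt{2/N}$.

Couple the episodes one after another. The two experiments differ with probability at most $L\big(e^{-k/13}+H\sqrt{2/N}\big)+L^2/N=o(1)$. The last null reward has mean $r_0$. ∎

**Policies.** In both constructions, a policy in $\Pi$ either plays uniformly at turn $h$ or *consults* an adviser $i_h$. Consulting means playing $u_{i_h}$ if that adviser is on, and playing uniformly otherwise.

The agreement bits of unconsulted advisers are independent fair coins, so the advisers evolve independently under such a policy. Let $d_h^T$ be the law of one decoy at turn $h$ when it is consulted at the turns in $T\subseteq[h-1]$. From now on, $\mu_h=d_h^\emptyset$.

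**Lemma 2.** Suppose that for all $h$ and $T$,
$$d_h^T\le\exp\Big(\frac{|T|}H+\frac{16k}\gamma\sum_{t\in T}2^{t-h}\Big)\mu_h. \tag{2}$$
Suppose also that at each turn one measure of mass $M_0$ dominates the law of the honest adviser under every $\pi\in\Pi$. Then $\Pi$ is $(240kM_0/\gamma)$-coverable.

*Proof.* Let $l=\lceil\log_2(16k/\gamma)\rceil$. Replace the last $\min(l,h-1)$ turns before $h$ by uniform play, obtaining $\pi'$ with $d_h^\pi\le2^ld_h^{\pi'}$.

Under $\pi'$, the consultation sets of the advisers are disjoint and contain only turns $t<h-l$. The factors in (2) therefore multiply to at most $e^2$. Finally, $2^le^2\le240k/\gamma$. The remaining state variables are independent of the advisers and have a law that does not depend on the policy. ∎

## C Proof of Theorem 2

Let $k=\lfloor\sqrt H\rfloor$, $\gamma=1/(2H)$ and $p_h=2^{-h/k}/(8k)$. The prompt is a fixed symbol at which every adviser is off. Suggestions, the nonce and the encrypted code appear from turn 2 onward.

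A decoy has state $z\in\{0,\dots,k\}$ and label $b=\mathbf 1\{z>0\}$. At turn $h$:

- If $z\ge2$ and $a=1$, it moves to $z-1$.
- Otherwise it is redrawn from the law $\omega_h$, which is a fresh timer with probability $p_h$ and $0$ otherwise.

The honest adviser has no timer. Its state is its bit, which evolves by
$$\Pr(b'=1\mid b,a)=p_h+(1-p_h)(1-\gamma)\,ba. \tag{3}$$
The reward is its bit at turn $H+1$.

### C.1 Realizability

Let $\phi_i(s,y)=b_i\mathbf 1\{y=u_i\}$. Under $\pi\in\Pi$, the honest bit is a Markov chain. When it is on, the agreement probability is $1$ if $i^*$ is consulted and $1/2$ otherwise. By (3),
$$Q_h^\pi=\alpha+\theta\phi_{i^*}\qquad\text{with }\theta>0 .$$
The pair $(\alpha,\theta)$ depends only on $h$ and the set of turns at which $i^*$ is consulted.

Let $\mathcal F_h$ consist of the zero function and all $\alpha+\theta\phi_i$, over these at most $2^H$ pairs and all $i\in[N]$. Its greedy policies are those described in Appendix B. The policy that always consults $i^*$ is greedy for its own $Q$-function, so it is optimal. This proves property 1.

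### C.2 Hardness

Always consulting $i^*$ turns it on during the first $k$ turns with probability at least $1-e^{-1/16}>1/17$. It then stays on with probability at least $(1-\gamma)^H\ge1/2$. Hence $J^*\ge1/34$.

Take the null reward to be $0$. A decoy with untruncated geometric timers has labels distributed as in (3), and truncation has no effect before a run. Under any policy, a decoy that is on at turn $h$ drew its timer during the preceding $k$ turns. Therefore
$$\Pr(z_h>0)\le\sum_{t=h-k}^{h-1}p_t\le2kp_{h-1}. \tag{4}$$
At $h=H+1$ this is at most $2^{-k}$. Lemma 1 applies with $r_0=0$ and gives the lower bound.

### C.3 Coverability of $\Pi$

Put $M=4k/\gamma$. By (4), the law of a decoy at turn $h\ge2$ is at most $M\omega_{h-1}$, however its agreement bits are chosen. Also $\mu_h\ge\omega_{h-1}/2$.

Suppose the decoy is unconsulted during the last $m$ turns before $h$. A disagreement erases its state. On the event that those turns contain a disagreement, its law therefore coincides with that of a decoy that is never consulted. The complementary event has probability $2^{-m}$, so
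$$d_h^T\le\mu_h+2^{-m}M\omega_{h-1}\le(1+2^{1-m}M)\mu_h .$$
Taking $m=h-1-\max T$ gives (2). Lemma 2 with $M_0=2$ proves property 2.

### C.4 Coverability of all policies

Fix $h\ge3$, since earlier state laws do not depend on the policy. Let $\Phi\ge0$ be a function of the vector of decoy states at turn $h$. Norms and variances at turn $t$ refer to the product of the laws $\mu_t$, with uniform agreement bits.

We show that $\mathbb E_\pi\Phi\le\mathrm{poly}(H)\|\Phi\|_2$ for every policy. Property 3 follows by duality, because the honest bit costs a factor of at most 2 and the suggestions and nonce are independent of the advisers.

**Reduction to variances.** Define $V_h=\Phi$ and
$$G_t(z,a)=\mathbb E[V_{t+1}\mid z,a],\qquad V_t(z)=\mathbb E_u\max_yG_t(z,a^y),$$
where $a^y_i=\mathbf 1\{y=u_i\}$. Every policy has $\mathbb E_\pi\Phi\le V_1(0)$. For each fixed $y$ the vector $a^y$ is uniform, so $\mathbb EV_t\le\mathbb EG_t+\sqrt{2\operatorname{Var}G_t}$. Since $G_t$ is a conditional expectation of $V_{t+1}$,
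$$V_1(0)\le\mathbb E\Phi+\sum_{t=2}^h\sqrt{2\operatorname{Var}V_t}. \tag{5}$$

**Propagation of influences.** With norms taken over the other coordinates, let
$$D_{i,t}(\tau)=\big\|V_t|_{z_i=\tau}-V_t|_{z_i=0}\big\|_2,\qquad\Gamma_{i,t}(\tau)=\big\|G_t|_{z_i=\tau,\,a_i=1}-G_t|_{z_i=0}\big\|_2,$$
and let $D_{i,t}=\max_\tau D_{i,t}(\tau)$.

Changing $z_i$ affects only the response $y=u_i$, under which the other agreement bits are uniform. Thus $D_{i,t}(\tau)\le\Gamma_{i,t}(\tau)$. The transition rule and Jensen's inequality give $\Gamma_{i,t}(1)=0$ and
$$\Gamma_{i,t}(\tau)\le D_{i,t+1}(\tau-1)+p_tD_{i,t+1}\qquad(\tau\ge2).$$
Unrolling, for $t\le h-1$,
$$D_{i,t}\le\mathbf 1\{h-1-t<k\}D_{i,h-1}+\frac1{8k}\sum_{t'=t+1}^{\min(t+k,\,h-1)}D_{i,t'} .$$
Backward induction yields $D_{i,t}\le8\cdot4^{-(h-1-t)/k}D_{i,h-1}$, because each of the two terms is at most half of this bound. The Efron–Stein inequality and (4) then give, for $2\le t\le h-1$,
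$$\operatorname{Var}V_t\le2kp_{t-1}\sum_iD_{i,t}^2\le128k\,p_{h-2}\sum_iD_{i,h-1}^2. \tag{6}$$

**The last step.** Let $\mathrm{Inf}_i=\mathbb E\operatorname{Var}_{(z_i,a_i)}G_{h-1}$. At turn $h-1$, we have $\Pr(z_i=\tau,a_i=1)\ge p_{h-2}\gamma/8$ and $\Pr(z_i=0)\ge1/2$. Hence
$$p_{h-2}D_{i,h-1}^2\le16\,\mathrm{Inf}_i/\gamma .$$

For a function $\varphi$ of one decoy, the bound $\mu_h\le M\omega_{h-1}$ gives
$$\operatorname{Var}\mathbb E[\varphi(z_h)\mid z_{h-1},a]\le\operatorname{Var}_{\mu_h}\varphi-\tfrac12\operatorname{Var}_{\omega_{h-1}}\varphi\le\Big(1-\frac1{2M}\Big)\operatorname{Var}_{\mu_h}\varphi .$$
Tensorizing over the orthogonal Hoeffding decomposition $\Phi=\sum_S\Phi_S$,
$$\sum_i\mathrm{Inf}_i\le\sum_S|S|\Big(1-\frac1{2M}\Big)^{|S|}\|\Phi_S\|_2^2\le2M\|\Phi\|_2^2 .$$
Substituting into (6) and then (5) completes the proof. ∎

## D Proof of Theorem 3

Set
$$k=\lfloor(H/4608)^{1/5}\rfloor,\quad\lambda=1+\frac1k,\quad\rho=\frac{8k^2}H,\quad\Lambda=e^3,\quad\gamma=\frac1{4\Lambda^2H}.$$
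Then $\sum_{l\ge0}\lambda^{-l}=k+1$, $72k\rho^2\le1/H$ and $(1-\rho)^{-2k}\le2$.

### D.1 Construction

Each adviser has an *account* $w=(j,v)\in\{0,1,\dots\}\times\mathbb R$, and its label is $(w,b)$. Its *stake* is $c(v)=3$ if $v>0$, and $c(v)=1$ otherwise. For $\xi$ with density $\frac12e^{-|\xi|}$, define two kernels:
$$K_0:(j,v)\mapsto\big(j+1,\ \lambda(v+2+\xi-c(v))\big),\qquad K_1:(j,v)\mapsto\big(j+1,\ \lambda(v+2+\xi)\big).$$
The kernel $K_0$ forfeits the stake and $K_1$ keeps it.

Since $\Lambda^{-1}K_0\le K_1\le\Lambda K_0$, the formula $K_2=(\Lambda K_1-K_0)/(\Lambda-1)$ defines a probability kernel. With $\gamma'=(\Lambda-1)\gamma/(1-\gamma)$,
$$\gamma K_0+(1-\gamma)\gamma'K_2=\Lambda\gamma K_1,\qquad\gamma'K_2\le\frac{K_0}{2H}. \tag{7}$$

Every adviser starts off, with account drawn from $\nu=\sum_{m\ge0}2^{-m-1}\delta_{(0,0)}K_0^m$. Note that $\nu K_0\le2\nu$. An account changes only when its adviser turns off.

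**Decoys.** An off decoy turns on with probability $\rho$, drawing a fresh timer $\tau$. An on decoy behaves as follows.

- If $a=0$ or $\tau=1$, it turns off using $K_0$.
- Otherwise it turns off using $K_2$ with probability $\gamma'$. With the remaining probability it decreases $\tau$ by one.

**The honest adviser.** When off with $|v|\le k/2$, it turns on with probability $\rho$. When off with $|v|>k/2$, it stays off. When on, it behaves as follows.

- If $a=0$, it turns off using $K_0$.
- If $a=1$, it turns off using $K_1$ with probability $\Lambda\gamma$, and otherwise stays on.

Its internal state includes a stack $\xi_0,\xi_1,\dots$ of independent copies of $\xi$. Each account update uses the top entry and removes it. In terms of the current stack, its *debt* is
$$W=\lambda^{-j}\Big(v+\sum_{l\ge0}\lambda^{-l}(2+\xi_l)\Big).$$

Call the episode *void* if initially $|v|>k/2$, or if the initial stack has $|\sum_l\lambda^{-l}\xi_{m+l}|>k$ for some $0\le m\le H$. In a void episode the honest adviser stays in one fixed off state, and $W=0$.

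**Reward and determinism.** The reward is
$$r=\tfrac12+U+\frac{W_{H+1}}{16k},\qquad U\sim\mathrm{Unif}[-\tfrac14,\tfrac14].$$
The latent prompt contains $U$, the stack, and independent seeds for every turn's other coins and suggestions. Seeds are discarded after use. The user is thus deterministic. Under any policy in $\Pi$, the unused seeds and $U$ are independent of the advisers' current states.

### D.2 Realizability

A $K_1$ update preserves $W$, and a $K_0$ update lowers it by $\lambda^{-j}c(v)$. Initially $W\in[0,4k]$, and the total decrease is at most $3(k+1)\le4k$. Hence $r\in[0,1]$.

Always agreeing preserves $W$, so $V^*=\frac12+U+W/(16k)$ and
$$V^*(s)-Q^*(s,y)=\frac{\lambda^{-j_{i^*}}c(v_{i^*})}{16k}\,b_{i^*}\mathbf 1\{y\ne u_{i^*}\}.$$
Let $\mathcal F_h$ consist of zero and the $N$ functions $\lambda^{-j_i}c(v_i)b_i\mathbf 1\{y=u_i\}/(16k)$. Assumption 1 holds, and $\Pi$ is as in Appendix B.

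### D.3 Hardness

**Lemma 3.** Under any rule for choosing responses, with probability $1-O(He^{-k/12})$, a decoy has $|v|\le k/2$ throughout the episode and ends with $j\ge k^2$.

*Proof.* First consider the $K_0$-chain started at $(0,0)$. If $0<v\le k/2$, the next value is at most $v+\lambda(\xi-\frac12)$. If $v\le0$, it is at most $\lambda(1+\xi)$. A first exit from $[-k/2,k/2]$ on the positive side therefore requires an interval of steps on which
$$\sum\big(\xi-\tfrac12\big)>\frac k{2\lambda}-\frac32 .$$
We have $\mathbb Ee^{(\xi-1/2)/3}=\frac98e^{-1/6}<1$. By Ville's inequality, for each starting index such an interval exists with probability at most $2e^{-k/12}$. The negative side is symmetric. The probability of an exit within $H+k$ steps is thus $O(He^{-k/12})$.

A decoy starts with $j\le k$ except with probability $2^{-k}$. By (7), replacing each transition $\gamma'K_2$ by $K_0/(2H)$ only increases the measure of its paths. The total weight per turn is then at most $1+1/(2H)$, and every update uses $K_0$. The exit probability therefore grows by a factor of at most $(1+1/(2H))^H\le2$.

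If the decoy ends with $j<k^2$, it turned on at most $k^2$ times and was on for at most $k^3\le H/2$ turns. Its first $\lceil H/2\rceil$ chances to turn on then gave at most $k^2$ successes, against a mean of at least $4k^2$. By the Chernoff bound, this has probability at most $e^{-k^2}$. ∎

Next, since $\sum_l\lambda^{-2l}\le k$,
$$\mathbb E\exp\Big(\pm\tfrac14\sum_l\lambda^{-l}\xi_l\Big)=\prod_l\Big(1-\frac{\lambda^{-2l}}{16}\Big)^{-1}\le e^{k/8}.$$
Together with Lemma 3, this shows that an episode is void with probability $O(He^{-k/12})$. With probability $\frac12-o(1)$, the honest adviser starts at $(0,0)$ in a non-void episode, and then $W\ge k$. Hence $J^*\ge\frac12+\frac1{40}$.

Take the null reward to be $\frac12+U$. By the identity in (7), a decoy with untruncated timers has the same label law as the honest adviser, apart from the void rule and the restriction $|v|\le k/2$. Truncation has no effect before a run.

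We can therefore couple the labels so that, in the absence of a run, they agree and satisfy the conclusion of Lemma 3 outside an event of probability $O(He^{-k/12})$. In that case
$$|W_{H+1}|\le4k\lambda^{-k^2}\le4k\,2^{-k}.$$
The variable $U$ is independent of the labels and the debt, so the rewards can be coupled to agree except with probability $2^{-k}$. Lemma 1 applies with $r_0=\frac12$ and gives the lower bound.

### D.4 Coverability

**The honest adviser.** Remove the void rule. The resulting law dominates the true law on non-void states, and under it the remaining stack is i.i.d. and independent of the label.

The account is either its initial value or the result of an update at one of $H$ turns. Every update starts from $|v|\le k/2$, so the new $v$ has conditional density at most
$$\frac1{2\lambda}\exp\big(-(|v|/\lambda-k/2-2)_+\big),$$
whose integral is $O(k)$. An update at a given turn produces level $j$ with probability at most $\min(1,2^{H-j})$, and these numbers sum to $O(H)$. Adding $\nu$ and the void state, we may take $M_0=O(kH^2)$.

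**An unconsulted decoy.** Let $P_a$ be the decoy kernel with agreement bit $a$, and let $\bar P=(P_0+P_1)/2$. Let $\mathrm{off}_h$ be the restriction of $\mu_h$ to off states, viewed as a measure on accounts. We claim that
$$\mathrm{off}_t\le2\,\mathrm{off}_{t'}\ \ (0\le t'-t\le2k),\qquad\mu_h(\cdot,\tau)\ge\frac{\rho\gamma}2\,\mathrm{off}_{h-1},\qquad\mathrm{off}_hK_0\le4\,\mathrm{off}_h. \tag{8}$$

The first bound follows by staying off, and the second by turning on.

For the third, delete the $K_2$ transitions from $\bar P$. The resulting off measure $\widetilde{\mathrm{off}}_h$ is a nonnegative combination of the measures $\nu K_0^m$, so $\widetilde{\mathrm{off}}_hK_0\le2\,\widetilde{\mathrm{off}}_h$. By (7), each deleted transition is at most $1/(2H)$ times the disagreement transition from the same state. Hence $\widetilde{\mathrm{off}}_h\le\mathrm{off}_h\le2\,\widetilde{\mathrm{off}}_h$, which gives the third bound.

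**A consulted decoy.** We prove by induction on $h$ that
$$d_h^T\le\Big(1+\frac{|T|}H+\mathbf 1_{\rm on}\,\frac{8k}\gamma\sum_{t\in T}2^{t-h}\Big)\mu_h. \tag{9}$$

Let $\mathrm{on}_t$ be the restriction of the consulted decoy's law at turn $t$ to on states, and let $\overline{\mathrm{on}}_t$ be its account marginal. By the induction hypothesis, its off measure at each earlier turn $t'$ is at most $2\,\mathrm{off}_{t'}$. An on period lasts at most $k$ turns, so (8) gives
$$\overline{\mathrm{on}}_t\le4k\rho\,\mathrm{off}_{t'}\qquad(t\le t'\le t+k). \tag{10}$$

Consultation changes the kernel only on on states. Telescoping over turns gives
$$d_h^T=\mu_h+\frac12\sum_{t\in T}\mathrm{on}_t\,(P_1-P_0)\,\bar P^{\,h-t-1}. \tag{11}$$

Fix $t\in T$, put $m=h-t-1$, and start from an on state with account $w$. Let $\eta_w$ be the law of an off state with account drawn from $K_0(w,\cdot)$. This is the result of applying $P_0$.

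Under $P_1\bar P^m$, consider the turn $t+l$ at which the on period ends, where $0\le l<k$. An exit by $K_0$ leaves the measure $\beta_l\eta_w$, where $\sum_l\beta_l\le1$ and $\beta_l\le2^{1-l}$. By (7), an exit by $K_2$ leaves at most $2^{-l}\eta_w/(2H)$.

Staying off for $l$ turns has probability $(1-\rho)^l$, so $\eta_w\bar P^{m-l}\le(1+2\rho l)\,\eta_w\bar P^m$. All exits together thus contribute at most
$$\Big(1+8\rho+\frac2H\Big)\eta_w\bar P^m\le(1+9\rho)\,\eta_w\bar P^m .$$

Subtract the $P_0$ term and integrate over $\mathrm{on}_t$. By (10) and (8), $\overline{\mathrm{on}}_tK_0\le16k\rho\,\mathrm{off}_{t+1}$. The exits therefore contribute to the $t$-th term of (11) at most
$$\tfrac12\cdot9\rho\cdot16k\rho\,\mu_h=72k\rho^2\mu_h\le\mu_h/H .$$

The on period is still running at turn $h$ with probability at most $2^{-m}$, and only if $m<k$. Its account is then unchanged. At each timer value $\tau$, (10) and (8) bound this contribution by
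$$\tfrac12\,2^{-m}\cdot4k\rho\,\mathrm{off}_{h-1}\le\frac{8k}\gamma\,2^{t-h}\mu_h(\cdot,\tau).$$

Summing over $t\in T$ proves (9), and hence (2). By Lemma 2, $\Pi$ is $C$-coverable with $C=O(k^2H^3)=O(H^4)$. ∎
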